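# CONDITIONALLY UNBIASED HIGH BREAKDOWN ESTIMATION IN LINEAR REGRESSION, WITH ASYMMETRIC ERRORS AND GENERIC DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conditionally unbiased score function need not give an unbiased estimator. We ask how many outlying responses a slope estimator can resist if the estimator itself must be unbiased, given the design, for every distribution of independent and identically distributed errors. The model is linear regression with $N$ observations and $p\ge2$ parameters, including an intercept, and the results hold for almost every design. Without unbiasedness the answer is $\lfloor (N-p)/2\rfloor$. With unbiasedness it is zero if $N<2p$, and otherwise at most the smaller of $\lfloor (N-p)/2\rfloor$ and $N-2p+1$. For $N$ above an absolute constant we attain this bound to within one observation, and exactly if $N\ge 3p-1$. Thus, if $p/N\to\kappa\le1/2$, the best breakdown point tends to $\min\{(1-\kappa)/2,\,1-2\kappa\}$, so that unbiasedness begins to have a cost at $\kappa=1/3$. The general construction is an existence proof and is not meant for computation.

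*Key Words and Phrases:* Asymmetric Errors, Breakdown Point, Conditional Unbiasedness, Fixed Design, Permutations, Robust Regression.

## 1. INTRODUCTION

Consider the linear model

$$y_i=\theta_0+x_i^T\theta_1+U_i,\qquad i=1,\dots,N, \tag{1.1}$$

where $\theta_1$ has length $q=p-1\ge1$ and $N\ge p$. The errors are independent with a common density $g$, which need not be symmetric. The intercept can be absorbed into $g$, so the parameter of interest is $\theta_1$. Let $X$ be the matrix with rows $x_i^T$, which we hold fixed, and let $L$ be the column space of $(\mathbf 1,X)$. For $l=a\mathbf 1+Xt$ write $\theta_1(l)=t$.

Künsch, Stefanski and Carroll (1989) argued that the score function of a robust estimator should be unbiased given the design. In their Section 2 they showed that the Mallows form has this property under asymmetric errors, after a shift of the intercept, while the Schweppe form in general does not. See also Carroll and Welsh (1988).

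It is natural to make the same demand of the estimator. We call a Borel function $T:\mathbb R^N\to\mathbb R^q$, which may depend on $X$, *conditionally unbiased* if

$$E_g\,T(l+U)=\theta_1(l) \tag{1.2}$$

for all $l\in L$ and all bounded densities $g$ of compact support. Least squares satisfies (1.2). For robust estimators the usual proofs of unbiasedness need symmetry of the errors or of the design. Wang and Yu (2005) showed that without symmetry the Theil–Sen estimator can be biased. How much robustness is compatible with (1.2)?

Let $\mathcal S_k$ be the set of vectors in $\mathbb R^N$ with at most $k$ nonzero entries. We say that $T$ *resists $k$ outliers* if, for some constant $K$,

$$|T(l+u+v)-\theta_1(l)|\le K(1+|u|)\quad\text{for all } l\in L,\ u\in\mathbb R^N,\ v\in\mathcal S_k. \tag{1.3}$$

We call $T$ *equivariant* if $T(y+l)=T(y)+\theta_1(l)$ and $T(cy)=cT(y)$ for all $l\in L$ and real $c$. For such $T$, (1.3) says that $T$ stays bounded when $k$ responses are arbitrary and the others range over a bounded set. This is a locally uniform version of the fixed design breakdown criterion of He, Jurečková, Koenker and Portnoy (1990). For designs in general position the largest possible $k$ is $\lfloor (N-p)/2\rfloor$, and least trimmed squares attains it (Rousseeuw and Leroy, 1987, Ch. 3).

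Let $k^*$ be the largest $k$ for which some estimator, equivariant or not, satisfies both (1.2) and (1.3). We show that for almost every design $k^*=0$ if $N<2p$, while for $N\ge2p$

$$\min\Big\{N-2p,\Big\lfloor\frac{N-p}2\Big\rfloor\Big\}\ \le\ k^*\ \le\ \min\Big\{N-2p+1,\Big\lfloor\frac{N-p}2\Big\rfloor\Big\}. \tag{1.4}$$

The lower bound is proved for $N\ge N_0$, where $N_0$ depends on neither $p$ nor $X$.

We have not found this question in the literature, but two lines of work come close. The first concerns which estimators are unbiased. If the error vector may have any distribution with mean zero and finite covariance, only linear estimators are unbiased (Portnoy, 1982's linear-plus-quadratic theory notwithstanding, the linearity result is due to Portnoy, 2022, and Pötscher and Preinerstorfer, 2022). For independent and identically distributed errors there are also linear-plus-quadratic ones; see Lei and Wooldridge (2022) for results and history. No polynomial resists even one outlier.

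The second concerns exact tests under exchangeable errors. Lei and Bickel (2021), Wen, Wang and Wang (2022) and Guan (2024) adjust for both the design and permuted copies of it, and Hilbert, MacEachern and Zhang (2025) combine this with robust fitting. We borrow that device. Used with one permutation it gives an unbiased estimator with limiting breakdown point $1/2-\kappa$, where $\kappa=\lim p/N$. By (1.4) this is suboptimal for every $\kappa\in(0,1/2)$, and it is only half of the optimum for $\kappa\in[1/3,1/2)$.

Section 2 restates (1.2) in terms of permutations. The upper bound is proved in section 3 and the lower bound in section 4. In section 5 we give two explicit estimators which do not need $N\ge N_0$.

## 2. UNBIASEDNESS AND PERMUTATIONS

Permutations act on $\mathbb R^N$ by $(\pi y)_{\pi(i)}=y_i$, so that row $i$ of $\pi^{-1}X$ is $x_{\pi(i)}^T$. We write $R=L^\perp$, $e_i$ for the coordinate vectors, and $\mathbb R^S$ for the vectors supported in $S$. The first lemma is the completeness of the order statistics (Halmos, 1946; Fraser, 1954).

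**LEMMA 2.1:** Let $T$ be locally bounded.

i) If $T$ satisfies (1.2), then for each $l\in L$ and almost every $u$,

$$\sum_\pi\{T(l+\pi u)-\theta_1(l)\}=0. \tag{2.1}$$

ii) If $T$ is equivariant and $\sum_\pi T\circ\pi=0$ everywhere, then $T$ is unbiased for every exchangeable error distribution under which its mean exists.

**PROOF:** For i), take bounded intervals $I_1,\dots,I_N$ and $g$ proportional to $\sum c_i1_{I_i}$ with $c_i>0$. Then (1.2) says that a polynomial in the $c_i$ vanishes. Its coefficient of $c_1\cdots c_N$ is the integral of the left side of (2.1) over $I_1\times\dots\times I_N$. For ii), take expectations in $\sum_\pi T(\pi U)=0$. □

We call $X$ *generic* if its $Nq$ entries are algebraically independent over $\mathbb Q$. Lebesgue almost every design is generic. The dimension count behind part iii) below is of the kind used in unlabeled sensing (Unnikrishnan, Haghighatshoar and Vetterli, 2018).

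**LEMMA 2.2:** Let $X$ be generic.

i) Any $q$ or fewer differences $x_i-x_{i'}$ taken along the edges of a forest are linearly independent. Hence, if $s\neq0$ and the level sets of $Xs$ have sizes $\mu_r$, then $\sum(\mu_r-1)\le q-1$. A nonzero vector of $L$ has at most $p-1$ zeros.

ii) A nonzero $\xi\in R$ takes at least $p+1$ distinct nonzero values.

iii) If $\xi\in R$, $\pi\xi\in R$ and $\pi\xi\ne\xi$, then $\xi$ takes at least $2p$ distinct nonzero values.

iv) If $\pi$ has at most two fixed points, any $2p-1$ rows of $(\mathbf 1,X,\pi^{-1}X)$ are linearly independent.

**PROOF:** Differences along a forest again have algebraically independent entries, which gives the first claim of i). For the others, apply it to a forest spanning the level sets of $Xs$.

If $X$ satisfies $r$ independent linear equations with coefficients in a field of transcendence degree $\delta$, then $Nq\le\delta+Nq-r$, so $\delta\ge r$. Let $\xi\in R$ be nonzero, with $c$ distinct nonzero values, and scale one of these to be 1. Because $\sum\xi_i=0$, the entries generate a field with $\delta\le c-2$. The $q$ equations $X^T\xi=0$ now give ii).

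In iii), if $\xi$ and $\pi\xi$ are independent there are $2q$ equations, so $c\ge2q+2=2p$. Otherwise $\pi\xi=-\xi$. Then the values come in opposite pairs, so $q\le\delta\le c/2-1$, and again $c\ge2p$.

A dependence in iv) is a nonzero $\xi\in\mathcal S_{2p-1}$ with $\xi,\pi\xi\in R$. By iii), $\pi\xi=\xi$, and by ii) the support of $\xi$ contains at least $p+1$ cycles of $\pi$. These cover at least $2+2(p-1)=2p$ points, a contradiction. □

## 3. LIMITS TO RESISTANCE

The idea of this section is to replace $N-2p+1$ of the responses by gross errors and to average over them. What remains is an unbiased estimator which is a sum of functions of $2p-1$ responses each. Such a sum leaves too little room for the cancellation required by (2.1).

**THEOREM 3.1:** Let $X$ be generic. If a conditionally unbiased estimator resists $k\ge1$ outliers, then $2k\le N-p$ and $k\le N-2p+1$.

**PROOF:** The first inequality is classical. Choose a nonzero $l\in L$ with $p-1$ zeros, so that $\theta_1(l)\ne0$. If $2k>N-p$, then $l=v-v'$ with $v,v'\in\mathcal S_k$. By (1.3), $T(nv)=T(nl+nv')$ is within $K$ of both $0$ and $n\theta_1(l)$, which is impossible for large $n$.

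For the second, put $j=\max(0,N-2p+1)$ and suppose that $k\ge j+1$.

*Step 1: Averaging.* For $|S|=j$, let $y^S$ be $y$ with its entries in $S$ replaced by independent uniform variables on $[-n,n]$. Independently, let $l$ be uniform on the ball of radius $n$ in $L$. Define

$$T_{S,n}(y)=E\{T(l+y^S)-\theta_1(l)\}.$$

By (1.3) the integrand is at most $K(1+|y_{-i}|)$ in norm for each $i$, where $y_{-i}$ is $y$ without its $i$th entry. For fixed $l_0\in L$, the expression $T_{S,n}(y+l_0)-\theta_1(l_0)$ is the same expectation with the uniform variables translated by fixed amounts. It therefore differs from $T_{S,n}(y)$ by at most $o(1)(1+|y|)$. By (2.1) and Fubini's theorem, $\sum_\pi T_{\pi S,n}(\pi y)=0$ for almost every $y$.

Along a subsequence, each $T_{S,n}(y)/(1+|y|)$ has a weak-star limit $T_S(y)/(1+|y|)$ in $L^\infty$. Let $\bar T$ be the average of the $T_S$ over $S$. For each $l\in L$ and each $i$, almost everywhere,

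$$\bar T(y+l)=\bar T(y)+\theta_1(l),\qquad |\bar T(y)|\le K(1+|y_{-i}|),\qquad \sum_\pi\bar T(\pi y)=0. \tag{3.1}$$

Let $\tau$ be a coordinate of $\bar T$, and let $\Sigma$ be the support of its distributional Fourier transform $\hat\tau$. The derivatives of $\tau$ along $L$ are constant, so $\Sigma\subset R$. Since $T_S$ does not depend on the entries in $S$, also $\Sigma\subset\mathcal S_{2p-1}$. We shall show that $\Sigma\subset\{0\}$.

*Step 2: Localization.* Suppose not, and choose $\xi\in\Sigma$ with the largest number of distinct nonzero values. Let $H$ be the group of permutations fixing $\xi$. Let $V$ consist of the vectors in $R$ which are constant on each level set of $\xi$ and vanish where $\xi$ does. A sufficiently small open ball $B$ centered at $\xi$ satisfies

$$0\notin B,\qquad \Sigma\cap B\subset V,\qquad \pi B\cap R=\emptyset\ \text{ for }\pi\notin H.$$

The second property holds because a point of $R\setminus V$ close to $\xi$ has more distinct nonzero values than $\xi$. The third follows from Lemma 2.2 iii).

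Let $\chi$ be smooth, radial about $\xi$, compactly supported in $B$ and equal to 1 near $\xi$. Define the complex-valued function $f$ by $\hat f=\chi\hat\tau$. Then $f\ne0$. It is the convolution of $\tau$ with a Schwartz function of integral zero. Hence $f$ is smooth, is invariant under translation by $L$, and satisfies $|f(y)|\le K'(1+|y_{-i}|)$ for each $i$.

Transform the last equation of (3.1) and multiply by $\chi$. The terms with $\pi\notin H$ vanish and $\chi$ is $H$-invariant, so

$$\sum_{\pi\in H}f\circ\pi=0. \tag{3.2}$$

*Step 3: The localized function vanishes.* The distribution $\hat f$ has compact support in $V$. It is therefore annihilated by every sufficiently long product of linear forms vanishing on $V$ (Hörmander, 1990, Theorem 2.3.3). Thus $f$ is a polynomial along $V^\perp$, and its growth makes it affine there:

$$f(v+z)=f(v)+\lambda(v)^Tz,\qquad v\in V,\ z\in V^\perp,$$

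with $\lambda(v)$ in the complexification of $V^\perp$.

Fix $v$. As $L\subset V^\perp$, invariance gives $X^T\lambda=0$. If $\xi_i=0$, then $e_i\in V^\perp$ and $f$ is bounded along $e_i$, so $\lambda_i=0$. The group $H$ fixes $V$ pointwise and preserves $V^\perp$. Hence (3.2) gives $f(v)=0$ and $\sum_{\pi\in H}\pi\lambda=0$. The latter says that $\lambda$ sums to zero on each level set of $\xi$.

Now $X^T\lambda=0$ is a linear relation among the differences $x_i-x_{i'}$ along a forest spanning the nonzero level sets of $\xi$. By Lemma 2.2 ii) this forest has at most $(2p-1)-(p+1)<q$ edges, so $\lambda=0$ by Lemma 2.2 i). Therefore $f=0$, a contradiction.

We conclude that $\Sigma\subset\{0\}$, so $\bar T$ is a polynomial almost everywhere. By the second property in (3.1) it is constant, and this contradicts the first. □

## 4. UNBIASED ESTIMATORS WITH HIGH BREAKDOWN POINT

**THEOREM 4.1:** There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, let $X$ be generic, and let $k\ge1$ satisfy $2k\le N-p$ and $k\le N-2p$. Then there is an equivariant Lipschitz estimator which resists $k$ outliers and is unbiased for all exchangeable errors with finite mean.

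We shall start from least squares and correct it so that it vanishes on $\mathcal S_1$, then on $\mathcal S_2$, and so on. Call a real function $f$ *homogeneous* if $f(cy)=cf(y)$ for all real $c$. Call it *null* if it is Lipschitz on $\mathbb R^N$, homogeneous, invariant under translation by $L$, and satisfies $\sum_\pi f\circ\pi=0$. Subtracting null functions preserves equivariance and unbiasedness.

Null functions will be built from functions invariant under $M_\pi=L+\pi^{-1}L$. The difficulty is that two vectors of $\mathcal S_j$ can agree modulo $M_\pi$ once $2j>N-2p+1$. No single $\pi$ then separates all patterns of outliers. We show instead that each pattern is separated from all the others by a majority of the permutations.

Fix $1\le j\le k$. Let $\mathcal P$ be the set of permutations with at most two fixed points and fewer than $N/9$ cycles. A random permutation has three or more fixed points with probability at most $\binom N3(N-3)!/N!=1/6$, and its mean number of cycles is at most $1+\log N$. Hence $|\mathcal P|/N!\ge5/6-o(1)$.

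For $u\in\mathcal S_j$ put $d(u)=\operatorname{dist}(u,\mathcal S_{j-1})$. For $\pi\in\mathcal P$ let $\gamma_\pi(u)$ be the second smallest, counting multiplicity, of the numbers

$$\operatorname{dist}(u,\,M_\pi+\mathbb R^S),\qquad |S|=j.$$

The smallest of them is zero. For $\pi\notin\mathcal P$ put $\gamma_\pi=0$. Each $\gamma_\pi$ is Lipschitz and satisfies $\gamma_\pi(cu)=|c|\gamma_\pi(u)$.

**LEMMA 4.1:** Under the conditions of Theorem 4.1 there is an $\epsilon>0$ such that, for each $u\in\mathcal S_j$, more than half of all permutations satisfy $\gamma_\pi(u)\ge\epsilon\,d(u)$.

**PROOF:** Otherwise there are $u_n\in\mathcal S_j$ such that $\gamma_\pi(u_n)<d(u_n)/n$ for at least half of the permutations. In particular $u_n$ has exactly $j$ nonzero entries, each at least $d(u_n)$ in absolute value. Pass to a subsequence on which the support $S$ and this set of permutations are fixed. Let $\mathcal B$ be the part of the set which lies in $\mathcal P$, so that

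$$|\mathcal B|/N!\ge1/3-o(1), \tag{4.1}$$

where $o(1)$ depends only on $N$. We may also assume that for each $\pi\in\mathcal B$ the value $\gamma_\pi(u_n)$ is attained at a fixed set different from $S$. Let $A=A(\pi)$ be the complement of that set. Then $|A|=N-j\ge2p$, and $A$ meets $S$.

The entries of $u_n$ may have different orders of magnitude. Take a further subsequence on which all ratios $u_{n,i}/u_{n,i'}$ with $i,i'\in S$ converge in $[-\infty,\infty]$. Group together the indices whose ratios have finite nonzero limits, and choose a representative in each group. Let $\omega_i$ be the limiting ratio of $u_{n,i}$ to the entry of its representative.

Restrict $u_n$ to $A$ and divide by the representative entry of the dominant group among those meeting $A$. The result converges to a nonzero vector $w=w^A$ supported in $S\cap A$, with each $w_i$ equal to $\omega_i$ or $0$. The restriction of $M_\pi$ to $A$ is closed, so it contains $w$. For each $\pi\in\mathcal B$ we can thus fix $a,t,s$ with

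$$w_i=a+x_i^Tt+x_{\pi(i)}^Ts,\qquad i\in A. \tag{4.2}$$

Here $s\ne0$, since otherwise a nonzero vector of $L$ would vanish on $A\setminus S$, which has at least $N-2j\ge p$ points.

We shall prove that

$$|\mathcal B|\le C^NN^{11N/12}, \tag{4.3}$$

where $C$ denotes an absolute constant. Since $N!\ge(N/e)^N$, this contradicts (4.1) for $N\ge N_0$.

There are at most $2^N$ choices of $A$, and at most $N^j$ choices of $\pi$ outside $A$. Once $(A,a,t,s)$ is given, (4.2) determines the level set of $Xs$ containing $\pi(i)$ for each $i\in A$. By Lemma 2.2 i), the number of $\pi$ with a given $(A,a,t,s)$ is therefore at most

$$N^j\prod_r\mu_r!\ \le\ N^j\prod_rN^{\mu_r-1}\ \le\ N^{j+p}. \tag{4.4}$$

*Case 1: $p\le N/6$.* By Lemma 2.2 iv), the values of $\pi$ at the first $2p-1$ points of $A$ determine $(a,t,s)$. Thus $|\mathcal B|\le2^NN^{3p+j}$, and $3p+j\le(N+5p)/2\le11N/12$.

For larger $p$ we exploit the fact that all the left sides of (4.2) are made from the same $j$ numbers $\omega_i$. Since $X$ is generic, partial differentiation with respect to an entry $x_{ir}$ is a derivation of the field $\mathbb Q(X)$. In characteristic zero a derivation extends to any finitely generated extension field (Lang, 2002, Ch. VIII, §5). Fix extensions $\partial_{ir}$ to the subfield of $\mathbb R$ generated by $X$, the $\omega_i$ and all the triples $(a,t,s)$. Write $\nabla\omega$ for the $N\times q$ matrix $(\partial_{ir}\omega)$, and let $\mathcal N$ be the real span of the $\nabla\omega_i$, $i\in S$. Then $\dim\mathcal N\le j$, and $\mathcal N$ does not depend on $\pi$.

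*Case 2: $p>N/6$, permutations for which $t$ and $s$ are linearly independent.* Let $W=\mathbb R^A\cap M_\pi^\perp$. Every set of $2p$ points of $A$ supports a nonzero $\xi\in W$. Since $\pi$ has fewer than $p$ cycles, Lemma 2.2 ii) excludes $\pi\xi=\xi$. By Lemma 2.2 iii), the $2p$ entries of $\xi$ are then distinct and nonzero. So $W$ lies in none of the hyperplanes $\xi_i=0$ or $\xi_i=\xi_{i'}$, for $i\ne i'$ in $A$. We may therefore choose $\xi\in W$ whose entries on $A$ are all distinct and nonzero.

Differentiate (4.2), multiply by $\xi_i$ and sum over $A$. The derivatives of $a,t,s$ drop out because $\xi\perp M_\pi$. What is left is

$$\xi t^T+(\pi\xi)s^T=\sum_{i\in A}\xi_i\nabla w_i\ \in\ \mathcal N. \tag{4.5}$$

As $t$ and $s$ are independent, $\xi$ and $\pi\xi$ are linear combinations of some two columns of the matrix (4.5). Given the positions of these columns, we can write $\xi=F(z)$ and $\pi\xi=G(z)$ for fixed quadratic maps $F$ and $G$. Here $z\in\mathbb R^{j+4}$ consists of $j$ coefficients specifying an element of $\mathcal N$ and four coefficients for the columns. For $i\in A$, the index $\pi(i)$ is the only $b$ with $F_i(z)-G_b(z)=0$. Hence $\pi$ is determined on $A$ by which of these $N^2$ polynomials vanish at $z$.

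A list of $m$ polynomials of degree at most two in $\nu$ variables has at most $\binom{2m+\nu}{\nu}$ patterns of zeros (Rónyai, Babai and Ganapathy, 2001). With $m=N^2$ and $\nu=j+4$, this is at most $(3N^2)^\nu/\nu!\le(3N)^\nu e^N$. The number of permutations in this case is thus at most

$$2^Nq^2(3N)^{j+4}e^NN^j\le C^NN^{2j},$$

and $2j\le N-p<5N/6$.

*Case 3: $p>N/6$, permutations for which $t=\alpha s$ with $\alpha$ real.* Let $\xi\in\mathbb R^A$ be orthogonal to $\mathbf 1$, to $Xs$ and to the columns of $\alpha X+\pi^{-1}X$. Such vectors form a space of dimension at least $N-j-p-1$. Differentiating (4.2) as before gives

$$(\alpha\xi+\pi\xi)s^T\in\mathcal N.$$

The dimension of the kernel of $\alpha I+\pi$ is at most the number of cycles of $\pi$. Also $N-p-3j/2\ge(N-p)/4\ge N/8$. So the matrices of the form $\eta s^T$ in $\mathcal N$ form a space of dimension at least

$$N-j-p-1-N/9\ \ge\ j/2+N/72-1,$$

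which exceeds $j/2$ when $N>72$. For nonproportional vectors $s$ these spaces meet only in zero. Since $\dim\mathcal N\le j$, all the vectors $s$ in this case are proportional to a single $s_0$.

Equation (4.2) now expresses $w$ on $A$ as a combination of $\mathbf 1$, $Xs_0$ and $\pi^{-1}Xs_0$. These are independent on $A$ by Lemma 2.2 iv). Hence some three points of $A$ and their images under $\pi$ determine $(a,t,s)$. By (4.4) this case contains at most $2^NN^{6+j+p}$ permutations, and $j+p\le(N+p)/2\le3N/4$.

The three cases give (4.3). □

**LEMMA 4.2:** Let $\phi:\mathcal S_j\to\mathbb R$ be Lipschitz and homogeneous, with $|\phi|\le K\gamma_\pi$ for some $K$. Then $\phi-\phi\circ\pi^{-1}$ extends to a null function.

**PROOF:** If $\pi\notin\mathcal P$ then $\phi=0$. Otherwise we check that $\phi$ is Lipschitz for the seminorm $\|y\|_\pi=\operatorname{dist}(y,M_\pi)$. On each $\mathbb R^S$ with $|S|=j$ this seminorm is a norm, by Lemma 2.2 iv). If $u\in\mathbb R^S$ and $u'\in\mathbb R^{S'}$ with $S\ne S'$, then

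$$|\phi(u)-\phi(u')|\le K\{\gamma_\pi(u)+\gamma_\pi(u')\}\le2K\|u-u'\|_\pi.$$

Let $K'$ be the resulting Lipschitz constant. The extension of McShane (1934),

$$y\mapsto\inf_{u\in\mathcal S_j}\{\phi(u)+K'\|y-u\|_\pi\},$$

agrees with $\phi$ on $\mathcal S_j$ and is Lipschitz, positively homogeneous and $M_\pi$-invariant. Its odd part $\Phi$ has the same properties and is homogeneous. Both $\Phi$ and $\Phi\circ\pi^{-1}$ are $L$-invariant, and they have the same sum over all permutations. So their difference is null. □

**PROOF OF THEOREM 4.1:** We construct equivariant Lipschitz estimators $T_j$ which vanish on $\mathcal S_j$ and satisfy $\sum_\pi T_j\circ\pi=0$. For $T_0$ take the least squares slope.

Given $T_{j-1}$, let $h$ be one of its coordinates, restricted to $\mathcal S_j$. It suffices to extend $h$ to a null function, which we then subtract from that coordinate. We have $|h|\le Kd$ and

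$$h=\frac1{N!}\sum_\sigma(h-h\circ\sigma^{-1}). \tag{4.6}$$

Fix $\sigma$ and put

$$c_\pi(u)=\min\{\gamma_\pi(u),\,\gamma_{\pi\sigma^{-1}}(\sigma u)\},\qquad c=\sum_\pi c_\pi.$$

Apply Lemma 4.1 to $u$ and to $\sigma u$. Two majorities intersect and $d(\sigma u)=d(u)$, so $c\ge\epsilon d$.

Let $\phi_\pi=hc_\pi/c$, with value zero where $c=0$. Then $h=\sum_\pi\phi_\pi$, each $\phi_\pi$ is homogeneous, and $|\phi_\pi|\le(K/\epsilon)c_\pi$. Each $\phi_\pi$ is also Lipschitz, because $z_1z_2/z_3$ has bounded gradient on the convex cone $|z_1|\le(K/\epsilon)z_3$, $0\le z_2\le z_3$.

With $\pi'=\pi\sigma^{-1}$ and $\phi'=\phi_\pi\circ\sigma^{-1}$,

$$\phi_\pi-\phi_\pi\circ\sigma^{-1}=(\phi_\pi-\phi_\pi\circ\pi^{-1})-(\phi'-\phi'\circ\pi'^{-1}).$$

Since $|\phi_\pi|\le(K/\epsilon)\gamma_\pi$ and $|\phi'|\le(K/\epsilon)\gamma_{\pi'}$, Lemma 4.2 applies to both brackets. Summing over $\pi$, and then over $\sigma$ in (4.6), extends $h$ to a null function.

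Finally, $T_k$ is Lipschitz and vanishes on $\mathcal S_k$, so $|T_k(u+v)|\le K|u|$ for $v\in\mathcal S_k$. This gives (1.3), and Lemma 2.1 ii) gives unbiasedness. □

Theorems 3.1 and 4.1 prove (1.4). Comparing its two terms, we obtain

**COROLLARY 4.1:** Let the designs be generic.

i) If $N\ge\max(N_0,3p-1)$, then $k^*=\lfloor(N-p)/2\rfloor$.

ii) If $2p\le N\le3p-4$, no estimator which resists $\lfloor(N-p)/2\rfloor$ outliers is conditionally unbiased.

iii) If $N\to\infty$ and $p/N\to\kappa$, then

$$\frac{k^*}{N}\to\begin{cases}(1-\kappa)/2,&0\le\kappa\le1/3,\\ 1-2\kappa,&1/3\le\kappa\le1/2,\\ 0,&1/2\le\kappa\le1.\end{cases}$$

## 5. EXAMPLES

**Example 5.1: Trimming with one permuted copy of the design.** This adapts the augmented regressions of Guan (2024) to estimation. Let $X$ be generic, $N\ge2p+1$ and $k=\lfloor(N-2p+1)/2\rfloor$. Let $\pi$ be an involution with at most one fixed point. On each set $J$ of $N-k$ observations, fit $a\mathbf 1+Xt+\pi Xs$ to $y$ by least squares. Let $T$ be the average of $t-s$ over the sets $J$ with the smallest residual sum of squares.

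This estimator is equivariant. Replacing $y$ by $\pi y$ sends $J$ to $\pi J$ and interchanges $t$ and $s$. Hence $T\circ\pi=-T$, and Lemma 2.1 ii) applies.

If $y=u+v$ with $v\in\mathcal S_k$, the smallest residual sum of squares is at most $|u|^2$. An optimal $J$ has at least $N-2k\ge2p-1$ points where $v$ vanishes, and on these the fitted vector has norm at most $2|u|$. By Lemma 2.2 iv) the coefficients are $O(|u|)$, so $T$ resists $k$ outliers.

**Example 5.2: The case $N=2p$.** Here the bounds in (1.4) are 0 and 1. We show that $k^*=1$ for every $p\ge2$ and almost every design.

Let $M$ be a division of the observations into pairs $(i_r,i'_r)$, $r=1,\dots,p$. Put $d_r=x_{i_r}-x_{i'_r}$ and $\Delta_{M,r}=(-1)^r\det(d_b:b\neq r)$. Let $\xi_M$ have entries $\Delta_{M,r}$ at $i_r$ and $-\Delta_{M,r}$ at $i'_r$. Then $\xi_M\in R$, and for generic $X$ none of its entries is zero. With $\varphi(z)=z\log|z|$ and $\varphi(0)=0$, define

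$$b_M=\sum_i\varphi(\xi_{M,i})\,x_i=\sum_r\Delta_{M,r}\log|\Delta_{M,r}|\;d_r.$$

We claim that for almost every $X$ there are $\alpha_M\in\mathbb R^q$ with

$$\sum_M\alpha_M\xi_M^T=0,\qquad \sum_M\alpha_Mb_M^T=-I. \tag{5.1}$$

There are at least $2p-1$ pairings and $\dim R=p$. So the $\xi_M$ satisfy $q$ independent linear relations, with coefficients rational in $X$. It is enough to show that the corresponding $q$ combinations of the $b_M$ have nonzero determinant.

This determinant is a polynomial $P$ in the quantities $\log|\Delta_{M,r}|$, with coefficients rational in $X$. If the logarithms are replaced by free variables, the $b_M$ range independently over $\mathbb R^q$. Hence $P$ is not the zero polynomial.

Each $\Delta_{M,r}$ is a determinant of independent linear forms in $X$, and so is irreducible. No two are proportional, because $\Delta_{M,r}$ vanishes identically on $\{x_i=x_{i'}\}$ exactly when $\{i,i'\}$ is a pair of $M$ other than the $r$th.

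Suppose that the determinant vanished on a set of positive measure. By analyticity it would vanish on an open set. Analytic continuation around the complex hypersurfaces $\Delta_{M,r}=0$ adds arbitrary integer multiples of $2\pi\sqrt{-1}$ to the logarithms, independently of each other. Then $P$ would vanish on a translated lattice for each $X$ in the open set, and so would be zero. This proves the claim.

Now set

$$f(y)=\sum_M\alpha_M\,\varphi(\xi_M^Ty),\qquad T(y)=f(y)-\sum_iy_if(e_i). \tag{5.2}$$

By the first equation in (5.1), the terms in $\log|c|$ cancel from $f(cy)$, so $f$ is homogeneous. It is also $L$-invariant, with $\sum f(e_i)=0$ and $\sum f(e_i)x_i^T=-I$. Thus $T$ is equivariant.

Interchanging the members of every pair of $M$ reverses the sign of $\varphi(\xi_M^Ty)$, and the coefficients of the linear part of $T$ sum to zero. So $\sum_\pi T\circ\pi=0$. Finally, $T$ is continuous, vanishes at $\pm e_i$ and is smooth near these points. By homogeneity $|T(y)|\le K|y_{-i}|$ for each $i$, so $T$ resists one outlier.

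For instance, for a straight line with design points $0,1,2,4$, direct calculation shows that (5.2) has all these properties with

$$f(y)=\frac{5\varphi(2y_1-2y_2-y_3+y_4)-3\varphi(3y_1-2y_2-3y_3+2y_4)-\varphi(y_1-4y_2+4y_3-y_4)}{18\log(4/3)}.$$

## 6. CONCLUSIONS

Conditional unbiasedness under asymmetric errors can be required of a robust estimator as well as of its score function. For generic designs and large $N$, it costs no resistance to outlying responses when there are three or more observations per parameter. Between two and three observations per parameter, the number of outliers that can be resisted is $N-2p$ or $N-2p+1$. With fewer than two it is zero.

We have not decided between $N-2p$ and $N-2p+1$ except when $N=2p$, where the larger value is correct for almost every design. Nor have we computed $N_0$. The results do not cover outliers in $x$, or designs with exact algebraic relations such as dummy variables. The estimator of Theorem 4.1 involves all permutations, and we have no useful bound on its Lipschitz constant or its variance. It would be of interest to find a computable estimator with the same resistance.

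## REFERENCES

Carroll, R.J. and Welsh, A.H. (1988). A note on asymmetry and robustness in linear regression. *The American Statistician* 42, 285-287.

Fraser, D.A.S. (1954). Completeness of order statistics. *Canadian Journal of Mathematics* 6, 42-45.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Annals of Statistics* 52. arXiv:2309.05482.

Halmos, P.R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17, 34-43.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* 58, 1195-1214.

Hilbert, T., MacEachern, S. and Zhang, Y. (2025). Robust distribution-free tests for the linear model. arXiv:2501.00583.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I.* 2nd ed., Springer, Berlin.

Künsch, H.R., Stefanski, L.A. and Carroll, R.J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *Journal of the American Statistical Association* 84, 460-466.

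Lang, S. (2002). *Algebra.* Revised 3rd ed., Springer, New York.

Lei, L. and Bickel, P.J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108, 397-412.

Lei, L. and Wooldridge, J. (2022). What estimators are unbiased for linear models? arXiv:2212.14185.

McShane, E.J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* 40, 837-842.

Portnoy, S. (2022). Linearity of unbiased linear model estimators. *The American Statistician* 76, 372-375.

Pötscher, B.M. and Preinerstorfer, D. (2022). A modern Gauss-Markov theorem? Really? arXiv:2203.01425.

Rónyai, L., Babai, L. and Ganapathy, M.K. (2001). On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society* 14, 717-735.

Rousseeuw, P.J. and Leroy, A.M. (1987). *Robust Regression and Outlier Detection.* Wiley, New York.

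Unnikrishnan, J., Haghighatshoar, S. and Vetterli, M. (2018). Unlabeled sensing with random linear measurements. *IEEE Transactions on Information Theory* 64, 3237-3253.

Wang, X. and Yu, Q. (2005). Unbiasedness of the Theil–Sen estimator. *Journal of Nonparametric Statistics* 17, 685-695.

Wen, K., Wang, T. and Wang, Y. (2022). Residual permutation test for regression coefficient testing. arXiv:2211.16182.

*Correction to section 1:* the citation for the statement that only linear estimators are unbiased should read "(Portnoy, 2022; Pötscher and Preinerstorfer, 2022)".
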